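# Deriving the Three Group Fairness Tests and Disparity Amplification from Axioms

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify the tests of group fairness that are given by nondegenerate equations and that survive pooling groups, recoding values, and adding an unrelated task. There are exactly seven. One is vacuous, three require equal base rates, and the remaining three are *demographic parity*, *equalized odds*, and *predictive parity*. We also classify the numerical measures of discrimination that decompose over nested groups, ignore irrelevant data, and cannot be increased by post-processing. They form a three-parameter family. Up to scale, the only member that scores perfect models zero and never flags demographic parity is an information-theoretic form of the *disparity amplification* of Yeom and Tschantz. Finally, we show that no nondegenerate worldview motivates any of the seven tests except the two that those authors identified, and we give a worldview and a criterion that single out predictive parity.

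## 1 Introduction

The literature on fair machine learning contains dozens of definitions of group fairness, but discussion keeps returning to three. Demographic parity compares the predictions that the groups receive. Equalized odds compares the predictions among people with the same label, and predictive parity compares the labels among people with the same prediction. Under the names independence, separation, and sufficiency, these three organize the standard textbook account [2], and the best-known impossibility theorems concern conflicts among them [5, 16].

Yeom and Tschantz [23] offer a way to choose among these tests. They call a model's disparity *amplified* if it exceeds the disparity in the construct, the unobserved attribute that the model ought to predict. Each test then turns out to have a weakness. Demographic parity can reject a perfect model, equalized odds relies on unbiased labels, and predictive parity permits almost any disparity in outcomes.

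This leaves a basic question open. There are infinitely many ways to compare the confusion tables of two groups, and an analysis of a few of them says nothing about the rest. A fourth test might avoid all three weaknesses. Likewise, disparity amplification might be just one of many equally reasonable criteria.

We answer both questions by classification. Our first main result, Theorem 1, starts from an arbitrary test. We do not assume that it equates a statistic across groups, that it is linear, or that it involves conditional probabilities. We impose four axioms, each of which the three familiar tests satisfy. We then prove that these three are the only tests that satisfy the axioms, reject some model, and can be passed when base rates differ. A companion result for binary classifiers, Theorem 6, derives equal opportunity and its relatives.

Our second main result, Theorem 7, concerns numerical measures of discrimination. It shows that four axioms leave only three ingredients: the disparity in the predictions, the violation of equalized odds, and an allowance for the disparity in the labels. When the labels are replaced by the construct and perfect models must score zero, two ingredients remain. They correspond to disparity amplification and disparate misclassification, the two concerns that Yeom and Tschantz discuss.

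These theorems do not say which test is morally appropriate in a given setting. They say what the options are, and which axiom a new proposal must give up.

## 2 Related Work

Our starting point is the work of Yeom and Tschantz [23], which builds on the constructs and worldviews of Friedler et al. [11]. Other unifying accounts recover existing definitions from equality of opportunity [14] or from stability under resampling [21]. Such accounts show that known tests fit a framework. We prove the converse kind of statement, that no other test fits. To our knowledge, no earlier theorem derives the three-way taxonomy from axioms.

Dutta et al. [8] give axioms for the part of a disparity that critical features do not excuse. They construct a causal measure that satisfies the axioms and show that no observational measure does. Hamman and Dutta [12], among others, adopt mutual information and conditional mutual information as measures of unfairness and study their trade-offs. In Theorem 7 these quantities are the conclusion.

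The closest axiomatic result is that of Frankel and Volij [10], who characterize mutual information as an index of segregation using decomposability. Their setting has a group and one other variable. With both a label and a prediction, a measure can depend on the association between the two, and Section 7 shows that decomposability no longer forces Shannon quantities.

Several of our techniques are borrowed. Splitting outcomes until a distribution is uniform and then using symmetry is Čencov's method [4]. The link between pooling and convex level sets is familiar from property elicitation and multicalibration [18], and Dwork and Ilvento [9] study how existing fairness definitions behave under composition. Our proof of Theorem 7 uses random binning [3, 19] and a continuity argument in the style of Alicki and Fannes [1]. Its overall strategy resembles that of uniqueness theorems for entanglement measures [7].

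## 3 Notation

We write $Z$ for the protected group, $Y$ for the observed label, $\hat Y$ for the prediction, and $Y'$ for the construct. All variables take finitely many values. The alphabets $\mathcal Y$ and $\hat{\mathcal Y}$ of $Y$ and $\hat Y$ need not be the same.

**Example.** An employer scores applicants ($\hat Y$) and compares the scores with later performance ratings ($Y$), which stand in for actual performance ($Y'$).

A *table* $P$ is a joint distribution of $(Y,\hat Y)$, viewed as a matrix whose rows are indexed by $\mathcal Y$. Its marginals are the *base rates* $\pi_P$ and the *prediction rates* $\rho_P$. The set of tables with strictly positive entries on given alphabets is $\Delta$.

If $(Y,\hat Y)$ and $(Y_2,\hat Y_2)$ are independent with tables $P$ and $R$, then $P\otimes R$ is the table of the label $(Y,Y_2)$ and the prediction $(\hat Y,\hat Y_2)$. In particular, $\pi\otimes\rho$ is the table in which label and prediction are independent with marginals $\pi$ and $\rho$.

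A *recoding* is a channel in which every output can come from exactly one input. It renames values and may split a value into several by an independent coin toss. Recodings of $Y$ and $\hat Y$ act on tables as injective linear maps.

Entropy $H$ and mutual information $I$ are in bits, $d_{\rm tv}$ is total variation distance, and $*$ denotes a constant variable.

## 4 Axioms for Empirical Tests

**Definition 1 (Test).** A *test* specifies, for every pair of alphabets and every number $g$ of groups, a set $\mathcal T_g\subseteq\Delta^g$ of tuples of group tables that *pass*. Tuples of identical tables always pass.

**Axiom 1 (Pooling).** If $(P_1,\dots,P_g)$ passes, then so does every finite tuple of mixtures of $P_1,\dots,P_g$.

Thus a model that passes continues to pass when groups are merged or dropped, or when group membership is misreported at random.

**Axiom 2 (Regularity).** Each $\mathcal T_g$ is a closed $C^1$ submanifold of $\Delta^g$. That is, it is closed in $\Delta^g$ and is locally the zero set of $C^1$ functions with linearly independent gradients.

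This is the usual hypothesis under which a constraint can be checked by a chi-squared test.

**Axiom 3 (Recoding).** Applying the same recoding of $Y$ or of $\hat Y$ in every group does not change the verdict.

**Axiom 4 (Irrelevance).** If $(P_1,\dots,P_g)$ passes, then so does $(P_1\otimes R,\dots,P_g\otimes R)$ for every strictly positive table $R$.

In the example, suppose that the employer also predicts a second outcome, independently of the first and with the same table in every group. Axiom 4 says that auditing the two tasks together cannot create a violation.

**Definition 2 (Admissibility).** A test is *admissible* if it satisfies Axioms 1–4.

### 4.1 Limitations

Regularity restricts us to exact tests, so it excludes rules with a tolerance, such as the four-fifths rule. Section 7 treats numerical measures instead. Recoding excludes tests that give particular values a special role, such as equal opportunity or equal accuracy. Section 6 treats the case of a favorable outcome. Calibration is predictive parity plus a condition that identical groups can fail, so it enters only through predictive parity. We do not consider tests that use features or causal structure.

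## 5 Using the Axioms to Classify Empirical Tests

**Theorem 1.** *The admissible tests are exactly the seven in Table 1. In particular, an admissible test that rejects some tuple and accepts some tuple with unequal base rates is demographic parity, equalized odds, or predictive parity.*

| Test | Requirement | Type |
|---|---|---|
| **Demographic parity** | $\hat Y\perp Z$ | $\{A,C\}$ |
| **Equalized odds** | $\hat Y\perp Z\mid Y$ | $\{A\}$ |
| **Predictive parity** | $Y\perp Z\mid\hat Y$ | $\{B\}$ |
| Vacuous | none | $\{A,B,C\}$ |
| Equal base rates | $Y\perp Z$ | $\{B,C\}$ |
| Equal marginals | $Y\perp Z$ and $\hat Y\perp Z$ | $\{C\}$ |
| Equal tables | $(Y,\hat Y)\perp Z$ | $\emptyset$ |

*Table 1: The admissible tests. Types are defined in Lemma 4.*

The proof uses three lemmas. The first shows that pooling and regularity force a test to partition the tables into flat classes of equal dimension.

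**Lemma 2.** *Fix the alphabets and assume Axioms 1 and 2. Write $P\sim Q$ if $(P,Q)$ passes.*

*(a) The relation $\sim$ is an equivalence relation, and a tuple passes if and only if all of its tables are equivalent.*

*(b) The class of $P$ is $(P+V_P)\cap\Delta$, where $V_P$ is a linear space of matrices whose entries sum to zero. The space $V_P$ has constant dimension and varies continuously with $P$.*

*Proof.* For $t\in[0,1]$, define
$$S_t(P_1,\dots,P_g)=\big(P_1+t(P_z-P_1)\big)_{z=1}^g .$$
By pooling, $S_t$ maps $\mathcal T_g$ into itself. Every point of $\mathcal T_g$ is therefore joined to the diagonal, so $\mathcal T_g$ is connected and has a single dimension.

Let $p:\mathcal T_g\to\Delta$ be the first coordinate. Since $\mathcal T_g$ contains the diagonal, $p$ is a submersion on the diagonal, and hence near it. For $t>0$, the map $S_t$ is the restriction of an invertible affine map. Its derivative thus sends each tangent space of $\mathcal T_g$ injectively, and so bijectively, to another. Since $p\circ S_t=p$, taking $t$ small shows that $p$ is a submersion everywhere.

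It follows that the fiber
$$F_g(P)=\{(P_2-P,\dots,P_g-P):(P,P_2,\dots,P_g)\in\mathcal T_g\}$$
is a closed submanifold of the open convex set $\Omega=(\Delta-P)^{g-1}$. Let $W_g$ be its tangent space at $0$. The fiber contains the segment from $0$ to each of its points, so it is connected and lies in $W_g$. It has the same dimension as $W_g$, so it is open in $W_g$. It is also closed in the connected set $W_g\cap\Omega$. Hence $F_g(P)=W_g\cap\Omega$.

Set $V_P=W_2$. This space is the kernel of the derivative of $p:\mathcal T_2\to\Delta$ at $(P,P)$, so it is continuous in $P$ and has constant dimension.

By pooling, $F_g(P)\subseteq F_2(P)^{g-1}$. Also by pooling, $F_g(P)$ contains every tuple with one coordinate in $F_2(P)$ and the others zero. Therefore $W_g=V_P^{\,g-1}$, and $(P,P_2,\dots,P_g)$ passes exactly when $P\sim P_z$ for every $z$.

The relation is reflexive by Definition 1 and symmetric by pooling. If $P\sim Q$ and $P\sim Q'$, then $(P,Q,Q')$ passes, and so $Q\sim Q'$. ∎

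Let $L_P=\mathbb RP\oplus V_P$ be the linear span of the class of $P$. For $Q\in\Delta$, we have $Q\sim P$ if and only if $Q\in L_P$, and in that case $L_Q=L_P$.

**Lemma 3.** *Consider an admissible test.*

*(a) If $K$ is a recoding and the entries of $v$ sum to zero, then $v\in V_P$ if and only if $Kv\in V_{KP}$.*

*(b) $L_P\otimes L_R\subseteq L_{P\otimes R}$.*

*Proof.* For (a), apply Axiom 3 to $(P,P+\epsilon v)$ with $\epsilon>0$ small. For (b), let $P\sim P'$ and $R\sim R'$. Axiom 4 gives
$$P\otimes R\sim P'\otimes R\sim P'\otimes R',$$
where the second step also uses the renaming that exchanges the two tasks. The tables $P'\otimes R'$ span $L_P\otimes L_R$. ∎

At an independent table $P=\pi\otimes\rho$, the space of matrices with sum zero is the direct sum of three subspaces:
$$A=\Big\{u\otimes\rho:\sum_y u_y=0\Big\},\qquad B=\Big\{\pi\otimes w:\sum_{\hat y}w_{\hat y}=0\Big\},$$
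and the space $C$ of matrices with zero row and column sums. These describe changes in the base rates, the prediction rates, and the association, respectively.

**Lemma 4.** *Every admissible test has a type $\tau\subseteq\{A,B,C\}$ such that, for all alphabets and all independent $P\in\Delta$, the space $V_P$ is the sum of the subspaces in $\tau$. Moreover, $\tau\ne\{A,B\}$.*

*Proof.* First let $P$ be the uniform $k\times m$ table with $k,m\ge2$. By Lemma 3(a), $V_P$ is invariant under permutations of rows and of columns. As representations of this product of symmetric groups, $A$, $B$, and $C$ are standard $\otimes$ trivial, trivial $\otimes$ standard, and standard $\otimes$ standard. These are irreducible and pairwise nonisomorphic. Hence $V_P$ is the sum of some set $\tau(k,m)$ of them.

A recoding $K$ sends independent tables to independent tables, and it sends each of the three subspaces injectively into its counterpart. So if $V_{KP}$ is the sum of the subspaces in $\tau$, then by Lemma 3(a) the same holds for $V_P$.

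The uniform $k\times m$ and $k'\times m'$ tables can both be recoded into the uniform $kk'\times mm'$ table. Thus $\tau(k,m)$ is a single set $\tau$. Every independent table with rational entries can be recoded into a uniform table with at least two rows and two columns, so the claim holds for these tables. It extends to all independent tables by continuity.

Finally, suppose that $A,B\in\tau$. Then the uniform $2\times1$ and $1\times2$ tables both have $L=\mathbb R^2$. By Lemma 3(b), the uniform $2\times2$ table has $L=\mathbb R^{2\times2}$, so $C\in\tau$. ∎

Lemma 4 describes a test only at models that are independent of the label. It remains to show that this determines the test at all models.

*Proof of Theorem 1.* By Lemma 2(a), it suffices to identify $\sim$ for each of the seven types.

Suppose that $C\in\tau$. The class of $\pi\otimes\rho$ then consists of:

- all tables, if $\tau=\{A,B,C\}$;
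- the tables with prediction rates $\rho$, if $\tau=\{A,C\}$;
- the tables with base rates $\pi$, if $\tau=\{B,C\}$;
- the tables with marginals $\pi$ and $\rho$, if $\tau=\{C\}$.

In each case these classes cover $\Delta$, so there are no others.

If $\tau=\emptyset$, constant dimension gives $V_P=0$ for all $P$, and the test requires equal tables.

Now let $\tau=\{A\}$. By constant dimension, $\dim L_P=k$ for every $P$ with $k$ rows. Let $R$ be the uniform $2\times1$ table, so that $L_R=\mathbb R^2$ with basis $e_0,e_1$. Both sides of Lemma 3(b) have dimension $2k$, and therefore
$$L_{P\otimes R}=L_P\otimes\mathbb R^2 .$$
Fix a label $y$, and let $P^y$ be $P$ with all other rows replaced by zero. The renaming that exchanges the labels $(y,0)$ and $(y,1)$ fixes $P\otimes R$, so it preserves $L_P\otimes\mathbb R^2$. It sends $P\otimes e_0$ to
$$(P-P^y)\otimes e_0+P^y\otimes e_1 .$$
Hence $P^y\in L_P$. The $k$ matrices $P^y$ are linearly independent, so they span $L_P$. Thus $Q\sim P$ exactly when each row of $Q$ is a multiple of the same row of $P$, which is equalized odds. Exchanging rows and columns shows that $\tau=\{B\}$ gives predictive parity.

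Conversely, each of the seven tests equates certain marginal or conditional distributions across groups. These distributions form part of a smooth coordinate system on $\Delta$, which gives regularity. Their level sets are convex, which gives pooling. The independence statements in Table 1 are unaffected by recoding and by adjoining an independent pair, which gives the other two axioms. ∎

### 5.1 Necessity of the Axioms

Each of the following tests is absent from Table 1 and satisfies all axioms but the one named.

- *Pooling:* require all odds ratios to be equal across groups.
- *Regularity:* require both demographic parity and equalized odds.
- *Recoding:* require equal base rates and equal values of $\sum_yP(\hat y\mid y)$ for each $\hat y$.
- *Irrelevance:* require equal values of $\rho_P$ and of $P-\pi_P\otimes\rho_P$.

### 5.2 A Trilemma

From here on, we extend the seven tests to tables with zero entries by using the independence statements in Table 1. Consider three properties that a test may have:

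1. The model $\hat Y=Y$ always passes.
2. Passing is preserved when $\hat Y$ is sent through a group-blind channel (post-processing).
3. Passing is preserved when $Y$ is sent through a group-blind channel (label noise).

**Corollary 5.** *No nonvacuous admissible test has all three properties. Among those that can be passed with unequal base rates, each pair of properties determines the test. Properties 1 and 2 give equalized odds, 1 and 3 give predictive parity, and 2 and 3 give demographic parity.*

*Proof.* A test that requires $Y\perp Z$ or $\hat Y\perp Z$ fails property 1. Starting from $\hat Y=Y\not\perp Z$, replacing $Y$ by a constant violates equalized odds, and replacing $\hat Y$ by a constant violates predictive parity. Each of the three tests has its two stated properties by definition. Now apply Theorem 1. ∎

## 6 Connection to Equal Opportunity

Some tests are meant only for binary decisions in which $1$ is the favorable outcome. For these we fix $\mathcal Y=\hat{\mathcal Y}=\{0,1\}$ and replace Axioms 3 and 4 by a single axiom. Suppose that a job has a second requirement, which is unrelated to the first and to the group. An applicant is qualified if both requirements are met and is hired if both are predicted to be met. Let $P\wedge R$ be the table of the products $(YY_2,\hat Y\hat Y_2)$ for independent pairs with tables $P$ and $R$.

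**Axiom 5 (Screening).** If $(P_1,\dots,P_g)$ passes, then so does $(P_1\wedge R,\dots,P_g\wedge R)$ for every $R\in\Delta$.

We describe a table by the linear coordinates
$$x=(x_0,x_1,x_2,x_3)=\big(1,\ \Pr[Y{=}1],\ \Pr[\hat Y{=}1],\ \Pr[Y{=}\hat Y{=}1]\big),$$
where $x_0$ is the total mass.

**Theorem 6.** *Exactly fifteen binary tests satisfy Axioms 1, 2, and 5, one for each partition of $\{0,1,2,3\}$. The test for a partition requires $x_i/x_j$ to be equal across groups whenever $i$ and $j$ lie in the same block.*

*Proof.* In these coordinates, $\wedge$ is coordinatewise multiplication. Screening gives $rL_x\subseteq L_{xr}$, and equality follows from the constant dimension in Lemma 2. Therefore
$$x^{-1}L_x=(xr)^{-1}L_{xr}=r^{-1}L_r$$
for all tables $x$ and $r$. Call this common subspace $\mathcal A$. It contains the all-ones vector $\mathbf 1$.

If $f\in\mathcal A$ is close to $\mathbf 1$ and $f_0=1$, then $xf$ is a table equivalent to $x$. Thus $xf\mathcal A=L_{xf}=L_x=x\mathcal A$, and so $f\mathcal A=\mathcal A$. Such vectors $f$ span $\mathcal A$, so $\mathcal A$ is closed under multiplication. A subalgebra of $\mathbb R^4$ that contains $\mathbf 1$ consists of the vectors that are constant on the blocks of some partition. Hence $x'\sim x$ exactly when $x'/x$ is constant on these blocks.

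Conversely, each such test has convex classes, is linear in logarithmic coordinates, and is preserved by multiplication. Distinct partitions give distinct spaces $\mathcal A$ and hence distinct tests. ∎

Every one of these tests is a conjunction of some of six basic ones. The ratio $x_2/x_0$ gives demographic parity, $x_3/x_1$ gives equal opportunity [13], and $x_3/x_2$ gives equal precision [5]. The ratios $x_1/x_0$ and $x_3/x_0$ give equal base rates and equal shares of true positives. The last ratio, $x_2/x_1$, gives Thorndike's constant ratio model [22], which Hutchinson and Mitchell [15] found to have no counterpart in the modern taxonomy. It says that the model neither amplifies nor reduces the ratio between the groups' base rates.

## 7 Deriving Disparity Amplification

We now turn from verdicts to numerical scores. Scores may be negative, so that a measure can record that a model reduces a disparity.

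**Definition 3 (Measure).** A *measure* is a real-valued function $D(Z;Y,\hat Y)$ of the joint distribution of its arguments. It ignores values of probability zero and is continuous on the closed simplex for each choice of alphabets.

For any function of a distribution, a conditioning bar denotes its average over the conditional distributions, as it does for entropy.

**Definition 4 (Admissible Measure).** A measure is *admissible* if it has the following properties.

- *Decomposability:* $D((Z_1,Z_2);Y,\hat Y)=D(Z_1;Y,\hat Y)+D(Z_2;Y,\hat Y\mid Z_1)$.
- *Recoding:* $D$ is unchanged by a recoding of $Z$, $Y$, or $\hat Y$.
- *Irrelevance:* $D(Z;(Y,Y_2),(\hat Y,\hat Y_2))=D(Z;Y,\hat Y)$ if $(Y_2,\hat Y_2)\perp(Z,Y,\hat Y)$.
- *Post-processing:* $D(Z;Y,f(\hat Y))\le D(Z;Y,\hat Y)$ for every function $f$.

Decomposability says, for example, that discrimination by race and gender is discrimination by race plus the average discrimination by gender within each race. The last property is the robustness that Yeom and Tschantz found calibration to lack.

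**Theorem 7.** *A measure is admissible if and only if there are constants $a,b\ge0$ and $c\in\mathbb R$ such that*
$$D(Z;Y,\hat Y)=a\,I(Z;\hat Y)+b\,I(Z;\hat Y\mid Y)-c\,I(Z;Y).$$

The first three properties do not by themselves lead to Shannon quantities. The function $\Psi(P)=-\log\sum_{y,\hat y}\sqrt{P(y,\hat y)\pi_P(y)\rho_P(\hat y)}$ is continuous, additive over products, and invariant under recoding. So $\Psi(Y,\hat Y)-\Psi(Y,\hat Y\mid Z)$ has all three properties, yet it equals $-\log\sum_y\pi(y)^{3/2}$ when $Z=Y=\hat Y$.

We will use Faddeev's theorem [17, Theorem 2.5.1]. It says that a continuous function $F$ of the distribution of a finite random variable, invariant under renaming and satisfying $F(X,N)=F(X)+F(N\mid X)$, is a real multiple of $H$. Our first lemma expresses $D$ through a function of a single table and evaluates that function in two extreme cases.

**Lemma 8.** *Let $D$ be admissible. There are constants $a,s\ge0$ and $c\in\mathbb R$ and a function $G$ of tables such that*
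$$D_0(Z;Y,\hat Y):=D(Z;Y,\hat Y)+c\,I(Z;Y)=G(Y,\hat Y)-G(Y,\hat Y\mid Z)$$
*is admissible and the following hold.*

*(a) $G(P\otimes R)=G(P)+G(R)$.*

*(b) $G(Y,\hat Y)=sH(\hat Y)$ if $\hat Y\perp Y$, and $G(Y,\hat Y)=aH(\hat Y)$ if $\hat Y$ is a function of $Y$.*

*(c) $0\le D_0(Z;Y,\hat Y)\le aI(Z;Y)+sI(Z;\hat Y\mid Y)$.*

*(d) $G(Y,\hat Y)=D_0(\hat Y;Y,\hat Y)$, and so $0\le G(Y,\hat Y)\le aI(Y;\hat Y)+sH(\hat Y\mid Y)$.*

*Proof.* Decomposability with constant $Z_1$ and $Z_2$ shows that $D=0$ when $Z$ is constant. By recoding, $D=0$ whenever $Z\perp(Y,\hat Y)$.

Define $\Phi(Y,\hat Y)=D((Y,\hat Y);Y,\hat Y)$. This function is continuous and invariant under renaming. Decomposing the group variable $(Z,(Y,\hat Y))$ in both orders gives
$$D(Z;Y,\hat Y)=\Phi(Y,\hat Y)-\Phi(Y,\hat Y\mid Z).\tag{1}$$
Now take $Z=(Y,\hat Y)$ in the irrelevance and recoding properties and substitute (1). Irrelevance becomes additivity of $\Phi$ over products. Recoding gives
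$$\Phi((Y,N),\hat Y)=\Phi(Y,\hat Y)+\Phi(N,*\mid Y)\quad\text{if }N\perp\hat Y\mid Y,\tag{2}$$
$$\Phi(Y,(\hat Y,N))=\Phi(Y,\hat Y)+\Phi(*,N\mid\hat Y)\quad\text{if }N\perp Y\mid\hat Y.\tag{3}$$
With constant $\hat Y$ in (2) and constant $Y$ in (3), Faddeev's theorem yields $\Phi(Y,*)=-cH(Y)$ and $\Phi(*,\hat Y)=sH(\hat Y)$ for some $c$ and $s$.

Set $G=\Phi+cH(Y)$. The measure $D_0$ is admissible because $I(Z;Y)$ has the first three properties and does not involve $\hat Y$. Part (a) is immediate. Since $G(Y,*)=0$, part (a) gives the first half of (b).

For the second half, let $\gamma(Y)=G(Y,Y)$. By (2), $G$ is unchanged by a recoding of the label. The label $Y$ is a recoding of $f(Y)$ when the prediction is $f(Y)$, so $G(Y,f(Y))=\gamma(f(Y))$. Define
$$J(Z;Y)=D_0(Z;Y,Y)=\gamma(Y)-\gamma(Y\mid Z).$$
Post-processing gives $J(Z;f(Y))=D_0(Z;Y,f(Y))\le J(Z;Y)$. Irrelevance gives $J(Z;(Y,N_0))=J(Z;Y)$ for $N_0\perp(Z,Y)$.

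Any pair $(Y,N)$ can be realized as a function of $(Y,N_0)$ with $N_0\perp Y$: let $N_0$ list one independent draw of $N$ given $Y=y$ for each $y$. Hence
$$J(Y;Y)\le J(Y;(Y,N))\le J(Y;(Y,N_0))=J(Y;Y).$$
The resulting equality reads $\gamma(Y,N)=\gamma(Y)+\gamma(N\mid Y)$. So $\gamma=aH$ by Faddeev's theorem, which completes (b).

By (3), $G(Y,(Y,\hat Y))=aH(Y)+sH(\hat Y\mid Y)$. Post-processing the prediction $(Y,\hat Y)$ first to $\hat Y$ and then to a constant gives (c). Part (d) follows from $G(Y,\hat Y\mid\hat Y)=0$. Finally, $G\ge0$ and (b) give $a,s\ge0$. ∎

We will show that the upper bound in (d) is an equality. To do so, we cut many independent copies of the prediction into one part that is nearly independent of the labels and another that is nearly determined by them. The next two lemmas control the approximation and provide the cut. Let $\kappa=a+s$.

**Lemma 9.** *If $P$ and $Q$ are tables on the same alphabets and $d_{\rm tv}(P,Q)=\epsilon$, then*
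$$|G(P)-G(Q)|\le\kappa\big(\epsilon\log|\hat{\mathcal Y}|+1\big).$$

*Proof.* Lemma 8 gives $0\le G\le\kappa\log|\hat{\mathcal Y}|$ and $0\le D_0\le\kappa H(Z)$. We may assume $0<\epsilon<1$ and write $P=(1-\epsilon)R+\epsilon P'$ and $Q=(1-\epsilon)R+\epsilon Q'$ for tables $R,P',Q'$. Letting $Z$ indicate the mixture component, we obtain
$$G(P)\ge(1-\epsilon)G(R),\qquad G(Q)\le(1-\epsilon)G(R)+\epsilon\kappa\log|\hat{\mathcal Y}|+\kappa .$$
Subtract, and then exchange the roles of $P$ and $Q$. ∎

The following lemma is a standard combination of privacy amplification [3] and Slepian–Wolf coding [19]. We include its proof for completeness.

**Lemma 10.** *Let $0<\delta<h=H(\hat Y\mid Y)$, and let $(\mathbf Y,\hat{\mathbf Y})$ consist of $n$ independent copies of $(Y,\hat Y)$. Set $M=\lceil2^{n(h-\delta)}\rceil$ and $M'=\lceil2^{2n\delta}\rceil$. There are functions $U\in\{1,\dots,M\}$ and $U'\in\{1,\dots,M'\}$ of $\hat{\mathbf Y}$ such that, as $n\to\infty$:*

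*(a) the distribution of $(\mathbf Y,U)$ is within $o(1)$ in total variation of that of $\mathbf Y$ paired with an independent uniform variable;*

*(b) some function $\tilde{\mathbf Y}\in\hat{\mathcal Y}^n$ of $(\mathbf Y,U,U')$ equals $\hat{\mathbf Y}$ with probability $1-o(1)$.*

*Proof.* For each possible $\mathbf y$, let
$$\Lambda_{\mathbf y}=\big\{\hat{\mathbf y}:2^{-n(h+\delta/2)}\le\Pr[\hat{\mathbf y}\mid\mathbf y]\le2^{-n(h-\delta/2)}\big\}.$$
By the law of large numbers, $\eta=\Pr[\hat{\mathbf Y}\notin\Lambda_{\mathbf Y}]$ tends to zero. Assign to each $\hat{\mathbf y}$ an independent, uniformly random pair $(u,u')$.

For fixed $\mathbf y$ and $u$, consider the conditional probability mass of the elements of $\Lambda_{\mathbf y}$ assigned to $u$. It has mean $\Pr[\Lambda_{\mathbf y}\mid\mathbf y]/M$ and variance at most $2^{-n(h-\delta/2)}/M$. So the expected distance in (a) is at most
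$$\eta+\tfrac12\sqrt{M2^{-n(h-\delta/2)}}\le\eta+2^{-n\delta/4}.$$

For (b), output any element of $\Lambda_{\mathbf Y}$ assigned to $(U,U')$, or a fixed value if there is none. Since $|\Lambda_{\mathbf y}|\le2^{n(h+\delta/2)}$, the expected error probability is at most
$$\eta+2^{n(h+\delta/2)}/(MM')\le\eta+2^{-n\delta/2}.$$
For some assignment, the sum of the distance and the error probability is at most its expectation. ∎

*Proof of Theorem 7.* The stated measures are admissible by the chain rule and the data processing inequality. Conversely, let $D$ be admissible. We claim that
$$G(Y,\hat Y)=aI(Y;\hat Y)+sh,\qquad h=H(\hat Y\mid Y).\tag{4}$$
If $h=0$, this is Lemma 8(b). Otherwise, fix $\delta\in(0,h)$ and apply Lemma 10. Additivity, post-processing, and $D_0\ge0$ give
$$\begin{aligned}nG(Y,\hat Y)&=D_0(U;\mathbf Y,\hat{\mathbf Y})+G(\mathbf Y,\hat{\mathbf Y}\mid U)\\&\ge D_0(U;\mathbf Y,U)+G(\mathbf Y,\hat{\mathbf Y}\mid U,U').\end{aligned}\tag{5}$$

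The first term equals $G(\mathbf Y,U)$ by Lemma 8(d). Since $\log M=O(n)$, Lemmas 8(b), 9, and 10(a) show that it is at least
$$s\log M-o(n)\ge sn(h-\delta)-o(n).$$

For the second term, condition on a value of $(U,U')$. Then $\tilde{\mathbf Y}$ is a function of $\mathbf Y$. The tables of $(\mathbf Y,\hat{\mathbf Y})$ and $(\mathbf Y,\tilde{\mathbf Y})$ differ in total variation by at most the conditional probability of error. Applying Lemmas 8(b) and 9 and averaging, we get
$$G(\mathbf Y,\hat{\mathbf Y}\mid U,U')\ge aH(\tilde{\mathbf Y}\mid U,U')-o(n).$$
Fano's inequality [6] gives $H(\hat{\mathbf Y}\mid\tilde{\mathbf Y})=o(n)$, and $\log(MM')\le n(h+\delta)+2$. Therefore
$$H(\tilde{\mathbf Y}\mid U,U')\ge nH(\hat Y)-\log(MM')-H(\hat{\mathbf Y}\mid\tilde{\mathbf Y})\ge n\big(I(Y;\hat Y)-\delta\big)-o(n).$$

Substitute both estimates into (5), divide by $n$, and let $n\to\infty$ and then $\delta\to0$. This proves that $G$ is at least the right side of (4). Lemma 8(d) gives the reverse inequality.

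With $b=s-a$, equation (4) reads $G=aH(\hat Y)+bH(\hat Y\mid Y)$. Hence
$$D_0=aI(Z;\hat Y)+bI(Z;\hat Y\mid Y).$$
If $Y$ and $Z$ are independent fair bits and $\hat Y=Y\oplus Z$, then $D_0=b$. So $b\ge0$. ∎

Theorem 7 applies equally with the construct in place of the label. Following [23], call a model *construct optimal* if $\hat Y=Y'$.

**Corollary 11.** *An admissible measure $D(Z;Y',\hat Y)$ is zero for every construct optimal model if and only if*
$$D=a\big[I(Z;\hat Y)-I(Z;Y')\big]+b\,I(Z;\hat Y\mid Y')$$
*for some $a,b\ge0$. If, in addition, $D\le0$ whenever demographic parity holds, then $b=0$. If instead $D\ge0$ always, then $a=0$.*

*Proof.* A construct optimal model scores $(a-c)I(Z;Y')$, which is always zero exactly when $c=a$. The model $\hat Y=Y'\oplus Z$ on independent fair bits satisfies demographic parity and scores $b$. A constant model scores $-aI(Z;Y')$. ∎

The bracket is the disparity in the output minus the disparity in the construct. This is the comparison that Yeom and Tschantz proposed, although the axioms select mutual information where they used total variation distance. The two versions need not flag the same models.

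Yeom and Tschantz also ask what could justify a difference in misclassification. Within the axioms, nothing does. The only available allowance is $I(Z;Y')$, and its coefficient is tied to that of the output disparity.

## 8 Consequences for Worldviews

In this section $Z$ is binary, and we use the original definitions of [23]. The *disparity* of a variable is the total variation distance between its distributions in the two groups. A model *amplifies* disparity if the disparity of $\hat Y$ exceeds that of $Y'$.

A *worldview* is a set of joint distributions of $(Z,Y',Y)$. It *motivates* a test if, under these distributions, no passing model amplifies disparity and every construct optimal model passes. Yeom and Tschantz show that $Y'\perp Z$ motivates demographic parity and that $Y'=Y$ motivates equalized odds. Their $\alpha$-Hybrid worldview says that the disparity of $Y'$ is $\alpha$ times that of $Y$.

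Call a worldview *nondegenerate* if it contains a distribution in which every label occurs in both groups, the base rates differ, and the disparity of $Y'$ is less than $1$.

**Theorem 12.** *An admissible test that is motivated by a nondegenerate worldview is demographic parity or equalized odds. For $0<\alpha<1$, the $\alpha$-Hybrid worldview motivates no admissible test.*

*Proof.* Take a distribution that witnesses nondegeneracy. The three tests that require equal base rates reject the construct optimal model. By [23, Theorem 6], when every label occurs in both groups, there are models that pass predictive parity and have disparity arbitrarily close to $1$. So predictive parity and the vacuous test allow amplification. Theorem 1 leaves only the two stated tests.

The $\alpha$-Hybrid worldview is nondegenerate. When base rates differ and $0<\alpha<1$, the model $\hat Y=Y'$ fails demographic parity, while $\hat Y=Y$ passes equalized odds and amplifies disparity. ∎

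This explains why the hybrid worldview required a test of a different kind, an inequality between disparities. Its analogue $I(Z;\hat Y)\le\alpha I(Z;Y)$ comes from the measure with $(a,b,c)=(1,0,\alpha)$ in Theorem 7.

Yeom and Tschantz leave open which criterion and worldview would motivate predictive parity. Theorem 12 shows that the criterion must change, and Corollary 5 suggests the worldview. Say that a model *attenuates* disparity if the disparity of $\hat Y$ is less than that of $Y'$. This is a harm when, for example, a model that allocates care understates one group's greater need.

Under the *Noisy Label* worldview, $Y$ is the output of an unknown channel applied to $Y'$. The rows of the channel are linearly independent, and its randomness is independent of $(Z,Y',\hat Y)$. In particular, this worldview assumes that the model does not see the label noise.

**Theorem 13.** *Under the Noisy Label worldview, predictive parity is the only admissible test that rules out attenuation and accepts every construct optimal model.*

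*Proof.* The distribution of $Y$ given $(\hat Y,Z)$ is the image of that of $Y'$ given $(\hat Y,Z)$ under a fixed injective linear map. So predictive parity is equivalent to $Y'\perp Z\mid\hat Y$. This condition holds when $\hat Y=Y'$. It rules out attenuation by the data processing inequality for total variation, as [23] observes in the noiseless case.

For uniqueness, take $Y=Y'\not\perp Z$. The construct optimal model passes only predictive parity, equalized odds, and the vacuous test. The last two also accept a constant model, which attenuates disparity. ∎

## 9 Conclusion

We proved that four axioms leave demographic parity, equalized odds, and predictive parity as the only nonvacuous exact tests that can be passed when base rates differ. A parallel classification of measures yields disparity amplification and disparate misclassification as the only two components of a construct-based criterion that scores perfect models zero.

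For the employer in Section 3, this makes the choice of an admissible test a finite one. The employer can insist on any two of accepting perfect predictions, robustness to post-processing, and robustness to noisy ratings. That decision determines the test, and no further admissible test offers all three.

Our results concern a single label or construct. Criteria that use several at once, or that also condition on legitimate features as in [8, 20], remain to be classified.

## References

[1] R. Alicki and M. Fannes. Continuity of quantum conditional information. *Journal of Physics A* 37, 2004.

[2] S. Barocas, M. Hardt, and A. Narayanan. *Fairness and Machine Learning: Limitations and Opportunities*. MIT Press, 2023.

[3] C. H. Bennett, G. Brassard, C. Crépeau, and U. M. Maurer. Generalized privacy amplification. *IEEE Transactions on Information Theory* 41, 1995.

[4] N. N. Čencov. *Statistical Decision Rules and Optimal Inference*. American Mathematical Society, 1982.

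[5] A. Chouldechova. Fair prediction with disparate impact. *Big Data* 5, 2017.

[6] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.

[7] M. J. Donald, M. Horodecki, and O. Rudolph. The uniqueness theorem for entanglement measures. *Journal of Mathematical Physics* 43, 2002.

[8] S. Dutta, P. Venkatesh, P. Mardziel, A. Datta, and P. Grover. Fairness under feature exemptions: Counterfactual and observational measures. *IEEE Transactions on Information Theory* 67, 2021.

[9] C. Dwork and C. Ilvento. Fairness under composition. *ITCS*, 2019.

[10] D. M. Frankel and O. Volij. Measuring school segregation. *Journal of Economic Theory* 146, 2011.

[11] S. A. Friedler, C. Scheidegger, and S. Venkatasubramanian. On the (im)possibility of fairness. arXiv:1609.07236, 2016.

[12] F. Hamman and S. Dutta. A unified view of group fairness tradeoffs using partial information decomposition. *ISIT*, 2024.

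[13] M. Hardt, E. Price, and N. Srebro. Equality of opportunity in supervised learning. *NeurIPS*, 2016.

[14] H. Heidari, M. Loi, K. P. Gummadi, and A. Krause. A moral framework for understanding fair ML through economic models of equality of opportunity. *FAT\**, 2019.

[15] B. Hutchinson and M. Mitchell. 50 years of test (un)fairness: Lessons for machine learning. *FAT\**, 2019.

[16] J. Kleinberg, S. Mullainathan, and M. Raghavan. Inherent trade-offs in the fair determination of risk scores. *ITCS*, 2017.

[17] T. Leinster. *Entropy and Diversity: The Axiomatic Approach*. Cambridge University Press, 2021.

[18] G. Noarov and A. Roth. The statistical scope of multicalibration. *ICML*, 2023.

[19] D. Slepian and J. K. Wolf. Noiseless coding of correlated information sources. *IEEE Transactions on Information Theory* 19, 1973.

[20] S. Corbett-Davies, E. Pierson, A. Feller, S. Goel, and A. Huq. Algorithmic decision making and the cost of fairness. *KDD*, 2017.

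[21] G. Taturyan, C. Laclau, and S. Clémençon. A comprehensive view of fairness through distributional stability. arXiv:2609.37061, 2026.

[22] R. L. Thorndike. Concepts of culture-fairness. *Journal of Educational Measurement* 8, 1971.

[23] S. Yeom and M. C. Tschantz. Avoiding disparity amplification under different worldviews. *FAccT*, 2021.
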